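# The exact Sobolev regularity of Robinson's implicit function

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Robinson's theorem, data that are Lipschitz in the parameter, uniformly in the unknown, produce a Lipschitz implicit function. We show that no Sobolev class $W^{1,r}$ with $r<\infty$ is inherited in this way, even in unconstrained strongly convex minimization, and we determine the loss. Consider $d$ parameters, $n\le\infty$ unknowns, and data that satisfy Robinson's assumptions and are uniformly $C^k$ in the unknowns. We find the number $s_*<1$ such that the implicit function has $s$ derivatives in $L^r$ for all $s<s_*$, and may have them for no $s>s_*$. For $r\ge d$ it is $\max\{kr/(kr+n),\,1-d/(kr)\}$. For $r<d$ a further regime appears, described by a polygon with infinitely many sides.

**Keywords:** implicit function, strong regularity, sensitivity, Sobolev space, bounded variation.

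## 1. Robinson's estimate

Let $P=[0,1]^d$, let $|\cdot|$ be the maximum norm of $\mathbb R^d$, and put $P_z=\{p\in P\mid p+z\in P\}$. For a continuous function $u$ from $P$ to a Banach space and $1\le r<\infty$, set

$$\omega_r(u;\tau)=\sup_{|z|\le\tau}\Big(\int_{P_z}\|u(p+z)-u(p)\|^r\,dp\Big)^{1/r}.$$

**Definition 1.1** *The function $u$ has $s$ derivatives in $L^r$, where $0<s\le1$, when $\omega_r(u;\tau)=O(\tau^s)$ as $\tau\to0$.*

Functions in $W^{1,r}$ have one derivative in $L^r$, and functions of bounded variation have one derivative in $L^1$. For $s<1$ the property follows from $u\in W^{s,r}$ and implies $u\in W^{s',r}$ for all $s'<s$. When $d=1$ and $q\ge1$, we say that $u$ has *finite $q$-variation* if the sums $\sum\|u(p_j)-u(p_{j-1})\|^q$ are bounded over all partitions of $P$.

Let $X$ and $Y$ be Banach spaces, let $n=\dim X\in\{1,2,\dots,\infty\}$, and let $U\subset X$ be an open ball. For $f:P\times U\to Y$ and $F:X\rightrightarrows Y$, consider the generalized equation

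$$f(p,x)+F(x)\ni0 \tag{1}$$

under the assumption

(A1) *$f$ is Fréchet differentiable in $x$, and $f$ and $\nabla_xf$ are continuous on $P\times U$.*

A solution $\bar x$ for $\bar p$ is *strongly regular* if the inverse of $f(\bar p,\bar x)+\nabla_xf(\bar p,\bar x)(\cdot-\bar x)+F$ has a Lipschitz single-valued localization around $(0,\bar x)$. Near such a solution, (1) defines a continuous function $x(\cdot)$ which satisfies, for some $L>0$,

$$\|x(p)-x(p')\|\le L\|f(p,x(p))-f(p',x(p))\|. \tag{2}$$

This is due to Robinson (1980) for variational inequalities; for general $F$ see Dontchev (2003), Theorem 2.2. Restricting to a small cube and rescaling, we may suppose that (2) holds on all of $P$.

By (2), if $f(\cdot,x)$ is Lipschitz with a constant independent of $x$, then $x(\cdot)$ is Lipschitz. This is Corollary 1.1 of Dontchev (2003). We ask what remains of it when the uniform bound in $W^{1,\infty}$ is relaxed to a uniform bound in $W^{1,r}$. Fix real numbers $k\ge1$ and $r\ge1$, let $\ell$ be the largest integer strictly less than $k$, and assume that for some $K$:

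(A2) *For each $p\in P$, the $\ell$-th derivative of $f(p,\cdot)$ exists and is Hölder continuous on $U$ with exponent $k-\ell$ and constant $K$.*

(A3) *For each $x\in U$ and $\tau>0$, one has $\omega_r(f(\cdot,x);\tau)\le K\tau$.*

Condition (A3) controls the data at every fixed point, whereas (2) evaluates them at a moving point. To state the effect of this difference, put

$$\nu=\frac{dkr}{kr-d}\quad\text{if }kr>d,\qquad \nu=\infty\quad\text{otherwise},$$

and define $s_*$ as follows.

(I) If $n\le\nu$, then $s_*=kr/(kr+n)$.

(II) If $n>\nu$ and $r\ge d$, then $s_*=1-d/(kr)$.

(III) If $n>\nu$ and $r<d$, then $s_*$ is the unique root in $(0,1)$ of

$$\nu s+(n-\nu)\Lambda(s)=kr(1-s), \tag{3}$$

where $\Lambda$ interpolates linearly between the values $\Lambda((r/d)^j)=k^{-j}$, $j=0,1,2,\dots$

For $n=\infty$, the value in (I) and (III) is the limit $s_*=0$.

**Theorem 1.1** (a) *Under (A1)–(A3), every continuous $x:P\to U$ satisfying (2) has $s$ derivatives in $L^r$ for all $0<s<s_*$.*

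(b) *Let $X=Y$ be the Euclidean space $\mathbb R^n$, or $\ell^2$ if $n=\infty$. Let $U$ be its open unit ball and let $0<\varepsilon<1$. There is a function $\varphi:P\times X\to\mathbb R$ with $\|\nabla_x^2\varphi-I\|\le\varepsilon$ such that $f=\nabla_x\varphi$ satisfies (A1)–(A3), while the minimizer $x(p)\in U$ of $\varphi(p,\cdot)$ has $s$ derivatives in $L^r$ for no $s>s_*$. If $r\ge d$, it has $s$ derivatives in $L^1$ for no $s>s_*$.*

The problems in (b) are strongly regular, with $F=0$, and satisfy (2) with $L=1/(1-\varepsilon)$. We make no claim at $s=s_*$ itself. For a scalar parameter, such as time, we also obtain

**Corollary 1.1** *Let $d=1$ and*

$$q_*=\min\Big\{1+\frac n{kr},\ \frac{kr}{kr-1}\Big\}\in(1,\infty].$$

*The function in Theorem 1.1(a) has finite $q$-variation for every $q>q_*$. The function in Theorem 1.1(b) has infinite $q$-variation for every $q<q_*$.*

For instance, take data of bounded variation in $p$ with a Lipschitz derivative in $x$, so that $r=1$ and $k=2$. Then $q_*=3/2$ for one unknown, and $q_*=2$ for any larger number of unknowns, finite or infinite. Even infinite smoothness does not restore bounded variation.

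**Corollary 1.2** *For any finite $n$ and $d$, there is a function $\varphi$, uniformly strongly convex in $x\in\mathbb R^n$, such that $\nabla_x\varphi$ satisfies (A1)–(A3) for all finite $k$ and $r$, with $K$ depending on them, and whose minimizer is not of bounded variation.*

The usual forms of Robinson's theorem pass from (2) to regularity in $p$ through a calmness or Lipschitz bound; see Dontchev and Rockafellar (2014) and Ioffe (2015), Theorem 8.11. The closest negative result we know concerns superposition operators. Maćkowiak (2014) showed that $f(p,u(p))$ can have infinite variation when $u$ has finite variation and $f$ is uniformly Lipschitz in $x$ and uniformly of bounded variation in $p$. On the positive side, the bound $kr/(kr+n)$ follows from (2) and the Gagliardo–Nirenberg inequality, see Nirenberg (1959). Theorem 1.1 shows that this bound is sharp exactly when $n\le\nu$. For larger $n$, regularity of $x(\cdot)$ limits the part of $X$ it can visit, and this in turn improves its regularity.

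## 2. Regularity

In this section $f$ and $x(\cdot)$ are as in Theorem 1.1(a). For a fixed shift $z$ and $p\in P_z$, write $g_p=f(p+z,\cdot)-f(p,\cdot)$. Then

$$\|x(p+z)-x(p)\|\le L\|g_p(x(p))\|,\qquad \int_{P_z}\|g_p(y)\|^rdp\le K^r|z|^r\quad(y\in U). \tag{4}$$

The closed convex hull $H$ of $x(P)$ is a compact subset of $U$. By (A1) there are numbers $\lambda_m\to0$ such that $g_p$ is $\lambda_m$-Lipschitz on $H$ whenever $|z|\le2^{-m}$. Constants $C$ depend only on the spaces, the exponents involved, $K$, $L$, $U$, $H$ and the sequence $(\lambda_m)$.

**Lemma 2.1** *Let the $\ell$-th derivative of $g:U\to Y$ be Hölder continuous with exponent $k-\ell$ and constant $2K$.*

(i) *If $X=\mathbb R^n$, each closed cube $Q\subset U$ of side $w$ contains a set $G$ of $(\ell+1)^n$ points, independent of $g$, such that*

$$\sup_Q\|g\|\le C\big(\max_G\|g\|+w^k\big).$$

(ii) *Let $k>1$, let $a,b\in U$, and let $U$ contain the closed ball of radius $w$ about $a$. There is a set $G\subset U$ of at most $\ell+1$ points, independent of $g$, such that*

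$$\|g(b)-g(a)\|\le C\|b-a\|\big(w^{-1}\max_G\|g\|+w^{k-1}\big).$$

*Proof.* On $Q$, the function $g$ is within $Cw^k$ of a Taylor polynomial of degree $\ell$. Lagrange's formula for this polynomial on a regular grid gives (i).

In (ii), take $G=\{a,b\}$ if $\|b-a\|\ge w$. Otherwise take $\ell+1$ equally spaced points on the segment of length $w$ from $a$ through $b$. Along this segment, the Taylor remainder is at most $Cw^k$ and its derivative is at most $Cw^{k-1}$. By Lagrange's formula, the derivative of the Taylor polynomial is at most $C/w$ times its maximum on $G$. ■

Suppose first that $X=\mathbb R^n$. We use a count of cubes in the spirit of Birman and Solomyak (1967). Let $\mu$ be the image of Lebesgue measure under $x(\cdot)$, and put

$$Z(w,v)=\sum_Q\min\{\mu(Q),v\},$$

where $Q$ runs over the grid of half-open cubes of side $w$. Call $(\theta,c)\in[0,1]\times[0,\infty)$ *admissible* if, with a constant $C$ as above,

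$$Z(w,v)\le Cv^\theta w^{-c}\qquad(0<w\le1,\ v>0).$$

The pairs $(0,0)$ and $(1,n)$ are admissible. Taking geometric means shows that the admissible pairs form a convex set.

**Lemma 2.2** *If $(\theta,c)$ is admissible, then for $0<\delta\le1$,*

$$\operatorname{meas}\{p\in P_z\mid\|x(p+z)-x(p)\|>\delta\}\le C|z|^{r\theta}\delta^{-r\theta-c/k}. \tag{5}$$

*If also $c<kr(1-\theta)$, then $\omega_r(x;\tau)\le C\tau^\theta$.*

*Proof.* Take $w=c_0\delta^{1/k}$ with a small constant $c_0>0$, so that the closures of the grid cubes meeting $H$ lie in $U$. Suppose that $p$ belongs to the set in (5) and $x(p)\in Q$. If $c_0$ is small enough, (4) and Lemma 2.1(i) give $\|g_p(y)\|\ge\delta/C$ at one of the nodes $y$ of $Q$. By (4) and Chebyshev's inequality, such $p$ have measure at most $\min\{\mu(Q),C(|z|/\delta)^r\}$. Summing over $Q$ gives (5). Since $x(\cdot)$ is bounded, integrating (5) against $\delta^{r-1}d\delta$ gives the second assertion. ■

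The next lemma turns (5) back into information on $\mu$.

**Lemma 2.3** *If $(\theta,c)$ is admissible and $0<r\theta\le d$, then $(\theta',r\theta+c/k)$ is admissible for every $0<\theta'<r\theta/d$.*

*Proof.* Put $c'=r\theta+c/k$ and define $\eta>0$ by $r\theta-\eta c'=d\theta'$. Since $Z\le1$, we may assume $v\le1$.

In each dyadic cube $R\subset P$, choose a point $p_R$ uniformly at random and independently. Mark $P$, and mark a cube $R$ of side $2^{-i}$ with parent $R'$ if

$$\|x(p_R)-x(p_{R'})\|>w2^{-\eta i}.$$

Average (5) over $|z|\le2^{1-i}$. It follows that the expected number of marked cubes of side $2^{-i}$ is at most

$$C2^{id}\,2^{-ir\theta}(w2^{-\eta i})^{-c'}=C2^{id(1-\theta')}w^{-c'}.$$

Suppose $p$ lies in no marked cube of volume less than $v$, and let $R$ be the smallest marked cube containing $p$. Summing along the smaller dyadic cubes containing $p$, and using continuity, gives $\|x(p)-x(p_R)\|\le Cw$. Hence the values at all such $p$ are covered by $C$ grid cubes for each marked cube of volume at least $v$. Each of these grid cubes contributes at most $v$ to $Z$. All other grid cubes together contribute at most the total volume of the marked cubes of volume less than $v$. Thus

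$$Z(w,v)\le C\sum_{R\text{ marked}}\min\{v,\operatorname{meas}R\}.$$

Taking expectations and using $0<\theta'<1$, we obtain

$$Z(w,v)\le Cw^{-c'}\sum_{i\ge0}2^{id(1-\theta')}\min\{v,2^{-id}\}\le Cv^{\theta'}w^{-c'}.\qquad■$$

*Proof of Theorem 1.1(a) for $n<\infty$.* Let $\mathcal K$ be the closure of the set of admissible pairs. It is convex and contains the origin. By Lemma 2.3, the linear map

$$\Phi(\theta,c)=(r\theta/d,\ r\theta+c/k)$$

sends each point of $\mathcal K$ with $0<r\theta\le d$ into $\mathcal K$. It is enough to show that

$$(s_*,\,kr(1-s_*))\in\mathcal K. \tag{6}$$

Indeed, given $s<s_*$, we can then move this point slightly toward the origin and approximate it by an admissible pair with $\theta>s$ and $c<kr(1-\theta)$. Lemma 2.2 applies to that pair.

In case (I), the point in (6) is $s_*(1,n)$, which lies in $\mathcal K$.

In case (II), if $(1,\alpha)\in\mathcal K$, then

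$$\Phi\big(\tfrac dr(1,\alpha)\big)=\big(1,\ d+\tfrac{d\alpha}{kr}\big)\in\mathcal K.$$

Starting from $\alpha=n$, the iterates converge to $(1,\nu)$. The point in (6) is $s_*(1,\nu)$.

In case (III), $\mathcal K$ contains all the points

$$\Phi^j(1,n)=\big((r/d)^j,\ \nu(r/d)^j+(n-\nu)k^{-j}\big),\qquad j\ge0. \tag{7}$$

The formula follows by induction from $r+\nu/k=\nu r/d$. By (3), the point in (6) lies on the segment joining two consecutive points (7). ■

In infinite dimensions, we replace the grids by a chaining argument in which the data are tested along line segments.

*Proof of Theorem 1.1(a) for $n=\infty$.* Only case (II) needs proof, so $r\ge d$ and $0<s<s_*=1-d/(kr)$. Write $\omega_i=\omega_r(x;2^{-i})$, and let $\|\cdot\|_r$ denote the $L^r$ norm in $p$. Let $x_i:P\to H$ be obtained by averaging $x$ over the dyadic cubes of side $2^{-i}$. Jensen's inequality gives

$$\|x-x_i\|_r+\|x_{i+1}-x_i\|_r\le C\omega_i.$$

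Fix $|z|\le2^{-m}$, put $i_0=\lceil m/k\rceil$, and decompose

$$g_p(x)=g_p(x_{i_0})+\sum_{i=i_0}^{m-1}\big[g_p(x_{i+1})-g_p(x_i)\big]+\big[g_p(x)-g_p(x_m)\big],$$

where $x$ and $x_i$ are evaluated at $p$. Since $x_{i_0}$ takes at most $2^{i_0d}$ values, (4) bounds the norm of the first term by $K2^{i_0d/r-m}\le C2^{-ms_*}$. The last term has norm at most $C\lambda_m\omega_m$, and the $i$-th term of the sum has norm at most $C\lambda_m\omega_i$.

We need a second bound for the terms of the sum, which is nonempty only if $k>1$. On each dyadic cube $R$ of side $2^{-i-1}$, apply Lemma 2.1(ii) to the constant values of $x_i$ and $x_{i+1}$. Their distances $\rho_R$ satisfy $\sum_R\rho_R^r\le C2^{id}\omega_i^r$. Using (4) at each node, we find

$$\|g_p(x_{i+1})-g_p(x_i)\|_r\le C\omega_i\big(w^{-1}2^{id/r-m}+w^{k-1}\big).$$

Choose $w=w_02^{(id/r-m)/k}\le w_0$, where $w_0$ is half the distance from $H$ to $X\setminus U$. The bound becomes $C\omega_i2^{-(m-id/r)(1-1/k)}$. Moreover,

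$$(m-id/r)(1-1/k)\ge(m-i)s_*\qquad(m/k\le i\le m).$$

To see this, note that both sides are affine in $i$, they agree at $i=m/k$, and the inequality holds at $i=m$.

With $a_i=2^{is}\omega_i$, these estimates and (4) give, for large $m$,

$$a_m\le C+C\Big(\sum_{j\ge0}2^{js}\min\{\lambda_m,2^{-js_*}\}\Big)\max_{i\le m}a_i.$$

The series tends to zero as $m\to\infty$, by dominated convergence. Hence $a_m\le C+\frac12\max_{i\le m}a_i$ for all large $m$, and the sequence $(a_m)$ is bounded. ■

## 3. Counterexamples

Our examples are sums of bumps on nested cubes. Such sums are familiar from Sobolev maps that raise dimension; see Kaufman (2000) and Hajłasz and Tyson (2008). Here each bump is also localized in $X$, so that the data at any fixed $x$ involve only a small part of them.

**Definition 3.1** *Let $n<\infty$ and $0\le t_0<T$. A profile is a triple of continuous piecewise linear functions $S,M,\sigma$ on $[t_0,T]$, with $S(t_0)=M(t_0)=0\le\sigma(t_0)$, whose slopes satisfy*

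$$0<S'\le n,\qquad S'\le M'\le d\sigma', \tag{8}$$

*and for which*

$$M(t)-S(t/k)<rt+(d-r)\sigma(t)\qquad(t_0\le t\le T). \tag{9}$$

*Here $S(t)=0$ for $t<t_0$. For $u\ge1$, the $u$-exponent of the profile is*

$$e_u=\frac{T+(d\sigma(T)-M(T))/u}{\sigma(T)}.$$

For a large base $b$, the solution will have about $b^{M(t)}$ bumps of height $b^{-t}$ and width $b^{-\sigma(t)}$, spread over about $b^{S(t)}$ locations in $X$. We define the *size* of a function $\psi(p,x)$ as

$$\sup_p\|\nabla_x\psi(p,\cdot)\|_{C^k}+\sup_x\|\nabla_p\nabla_x\psi(\cdot,x)\|_{L^r}.$$

The $C^k$ norm comprises the suprema of the derivatives of orders $0,\dots,\ell$ and the Hölder constant in (A2).

**Lemma 3.1** *Given a profile, for all large $b$ there are smooth functions $\psi$ and $\gamma$, compactly supported in $\operatorname{int}P\times\mathbb R^n$ and $\operatorname{int}P$ respectively, with*

$$\gamma(p)=\nabla_x\psi(p,\gamma(p)).$$

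*The size of $\psi$ tends to zero as $b\to\infty$. For $\tau=b^{-\sigma(T)}/4$ and $u\ge1$, one has $\omega_u(\gamma;\tau)\ge c\tau^{e_u}$ with $c>0$ independent of $b$.*

*Proof.* Choose an integer $J$ so large that, with $\eta=(T-t_0)/J$, the two sides of (9) always differ by more than $3n\eta$. Put $t_i=t_0+i\eta$, and let $\Delta_i$ denote the increment over $[t_{i-1},t_i]$. Constants may depend on $J$ but not on $b$.

*Cubes and vectors.* Start with one cube in $P$ of side $b^{-\sigma(t_0)}$, at level $0$. For $i=1,\dots,J$, place $\lfloor4^{-d}b^{\Delta_iM}\rfloor$ nonoverlapping cubes of side $b^{-\sigma(t_i)}$ in the concentric half of each cube of level $i-1$. They fit because $\Delta_iM\le d\Delta_i\sigma$.

Since $\Delta_iS\le n\eta$, there is a set $E_i\subset\mathbb R^n$ of cardinality comparable to $b^{\Delta_iS}$ whose elements have norms in $[b^{-t_i}/2,b^{-t_i}]$ and mutual distances at least $b^{-t_i-\eta}$. Assign a vector $v_R\in E_i$ to each cube $R$ of level $i$, as evenly as possible among the children of each parent. As $\Delta_iS\le\Delta_iM$, each vector is used for at most $Cb^{\Delta_iM-\Delta_iS}$ children of one parent. Let $y_R$ be the sum of the vectors assigned to $R$ and to its ancestors of positive level.

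*The functions.* Take rescaled copies $\beta_R$ of one smooth bump, with $0\le\beta_R\le1$, $\beta_R=1$ on $\frac12R$ and $\beta_R=0$ outside $\frac34R$. Let $\chi$ be smooth, equal to $1$ on the ball of radius $J+1$ and to $0$ outside the ball of radius $J+2$. With $w_i=b^{-(t_i-\eta)/k}\le1$, define

$$\gamma(p)=\sum_{i=1}^J\sum_{R\text{ of level }i}\beta_R(p)v_R,$$

$$\psi(p,x)=\sum_{i=1}^J\sum_{R\text{ of level }i}\beta_R(p)\,\langle v_R,x-y_R\rangle\,\chi\Big(\frac{x-y_R}{w_i}\Big).$$

If $p$ lies in a cube $R$ of level $i$, the bumps of all its ancestors equal $1$ at $p$. Therefore $\|\gamma(p)-y_R\|\le Jb^{-t_i}\le Jw_i$. The cutoff attached to $R$ thus equals $1$ near $\gamma(p)$, which proves the fixed point identity.

*Size.* At each $p$, at most $J$ terms of $\psi$ are nonzero. The gradient in $x$ of each has $C^k$ norm at most $Cb^{-t_i}w_i^{-k}=Cb^{-\eta}$.

Now fix $x$ and count the cubes $R$ of level $i$ with $\|x-y_R\|\le(J+2)w_i$. Let $j$ be the largest index with $t_j+\eta\le(t_i-\eta)/k$, or $j=0$ if there is none. Then $j<i$ and $t_j\ge t_i/k-3\eta$.

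For $1\le a\le j$, the ancestor $R_a$ of level $a$ of such a cube satisfies $\|x-y_{R_a}\|\le Cb^{-t_a-\eta}$. Once $R_{a-1}$ is known, the separation of $E_a$ leaves at most $C$ choices for $v_{R_a}$, hence at most $Cb^{\Delta_aM-\Delta_aS}$ choices for $R_a$. The count is therefore at most

$$Cb^{M(t_i)-S(t_j)}\le Cb^{M(t_i)-S(t_i/k)+3n\eta}.$$

The bumps of one level have disjoint supports. So the $r$-th power of the $L^r$ norm of the level-$i$ part of $\nabla_p\nabla_x\psi(\cdot,x)$ is at most

$$Cb^{M(t_i)-S(t_i/k)+3n\eta}\,b^{-rt_i-(d-r)\sigma(t_i)}.$$

This tends to zero by the choice of $J$.

*Oscillation.* On a cube $R$ of level $J$, the function $\gamma-\beta_Rv_R$ is constant. A shift by $\tau$ along the first axis carries a fixed fraction of $\frac12R$ into $R\setminus\frac34R$. Thus it changes $\gamma$ by at least $b^{-T}/2$ on a set of measure at least $cb^{M(T)-d\sigma(T)}$. This gives the bound on $\omega_u$. ■

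**Lemma 3.2** *For $n<\infty$, there are profiles with $e_r$ arbitrarily close to $s_*$. If $r\ge d$, they can be chosen with $e_1=e_r$.*

*Proof.* We use the fact that every finite $\alpha\in(0,\nu]$ satisfies $\alpha\le d+d\alpha/(kr)$.

*Let $r\ge d$.* Put $\alpha=\min\{n,\nu\}$, take $0<\lambda<1$ and $t_0=1$, and set

$$S=\lambda\alpha(t-1),\qquad\sigma=\lambda\Big(1+\frac\alpha{kr}\Big)(t-1),\qquad M=d\sigma.$$

Then (8) holds. Since $\alpha\le r+\alpha/k$,

$$r\sigma(t)-S(t/k)\le\lambda(rt-r-\alpha/k+\alpha)<rt,$$

which is (9). All exponents $e_u$ equal $T/\sigma(T)$, and this tends to $kr/(kr+\alpha)=s_*$ as $T\to\infty$ and $\lambda\to1$.

*Let $r<d$ and $n\le\nu$.* Take $t_0=0$ and

$$S=nt,\qquad\sigma=1+\Big(1+\frac n{kr}\Big)t,\qquad M=d(\sigma-1).$$

Then (8) holds, the right side of (9) exceeds the left by $d-r$, and $e_r\to s_*$ as $T\to\infty$.

*Let $r<d$ and $n>\nu$.* Here $k>1$. The sequence given by $\alpha_0=n$ and $\alpha_i=d+d\alpha_{i-1}/(kr)$ decreases to $\nu$. Take $t_0=0$, and let $S=M$ have slope $n$ on $[0,1]$ and slope $\alpha_i$ on $[k^{i-1},k^i]$ for $i\ge1$. Set $\sigma=\sigma_0+\delta$, where $\delta>0$ and

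$$(d-r)\sigma_0(t)=S(t)-S(t/k)-rt.$$

This gives (9). On $[0,1]$ we have $(d-r)\sigma_0'=\alpha_0-(r/d)\alpha_1$, so $d\sigma_0'\ge n$. On $[k^{i-1},k^i]$ the recursion gives $d\sigma_0'=\alpha_i$. Hence (8) holds, and for some constant $D$,

$$d\sigma_0(t)=D+S(t),\qquad r\sigma_0(t)=D+rt+S(t/k)\qquad(t\ge1). \tag{10}$$

It remains to choose $T$. Consider the affine functions

$$A_t(\theta,c)=D-\theta(D+S(t))+ct.$$

We have $A_t(1,n)=0$ for $t\le1$, and (10) gives $A_{kt}\circ\Phi=A_t$ for $t\ge1/k$. Starting from $t=1$ and from $t=1/k$, we see that $A_{k^j}$ vanishes at both $\Phi^j(1,n)$ and $\Phi^{j+1}(1,n)$.

Choose $j$ so that $(s_*,kr(1-s_*))$ lies between these two points, and put $T=k^{j+1}$. Then $A_{k^j}$ vanishes there too, which by (10) means that

$$D+rT=s_*\big(D+S(T/k)+rT\big)=s_*r\sigma_0(T).$$

Thus $e_r\to(T+D/r)/\sigma_0(T)=s_*$ as $\delta\to0$. ■

*Proof of Theorem 1.1(b).* Let $n<\infty$, and choose disjoint closed cubes $P_j\subset P$ converging to the center of $P$. For each $j\ge1$, apply Lemma 3.1 to a profile with $e_r<s_*+1/j$, and rescale the parameter from $P$ to $P_j$. Rescaling changes the estimates by factors independent of $b$. For $b$ large, we therefore get functions $\psi_j$ and $\gamma_j$, vanishing for $p\notin P_j$, and numbers $0<\tau_j<1/j$ such that

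$$\text{size of }\psi_j\le\varepsilon2^{-j},\qquad\omega_r(\gamma_j;\tau_j)\ge\tau_j^{s_*+1/j}.$$

The second estimate uses only pairs of points in $P_j$. Put

$$\varphi(p,x)=\tfrac12\|x\|^2-\sum_j\psi_j(p,x).$$

The series for $\nabla_x\varphi$ and $\nabla_x^2\varphi$ converge uniformly. The size bounds give (A1)–(A3) and $\|\nabla_x^2\varphi-I\|\le\varepsilon$. The minimizer equals $\gamma_j$ on $P_j$ and zero elsewhere, and its norm is at most $\varepsilon$. For each $s>s_*$, we have $\omega_r(x;\tau_j)/\tau_j^s\to\infty$. If $r\ge d$, we can arrange the same estimates for $\omega_1\le\omega_r$.

For $X=\ell^2$, note that $s_*$ is the limit of its finite-dimensional values. The same construction works, with $\psi_j$ depending on a sufficiently large finite number of coordinates. ■

*Proof of Corollary 1.2.* In the preceding construction, build $\psi_j$ with $k=r=d+j$, from a profile with $e_1<1$. Take $b$ so large that its size for these exponents is at most $\varepsilon2^{-j}$ and $\omega_1(\gamma_j;\tau_j)\ge j\tau_j$. For any fixed $k$ and $r$, the sizes of the $\psi_j$ are then summable. The minimizer does not have one derivative in $L^1$, so it is not of bounded variation. ■

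*Proof of Corollary 1.1.* Here $r\ge d$ and $q_*=1/s_*$. Finite $q$-variation implies $\omega_1(x;\tau)\le\omega_q(x;\tau)=O(\tau^{1/q})$, by averaging over equally spaced partitions. So the negative assertion follows from Theorem 1.1(b).

For the positive assertion, take $1/q<s<s_*$. Given any $N+1$ points of $P$, add the points $i/N$ to obtain a partition $p_0<\dots<p_{N'}$ with $N'\le2N+1$. Divide $P$ into $2N'+1$ intervals of equal length $\eta$. Let $\pi:P\to P$ equal $p_j$ on the $(2j+1)$-st interval and be linear in between. Then $0\le\pi'\le7$.

The function $f(\pi(\cdot),\cdot)$ satisfies (A3) with constant $7K$. Indeed, the averages

$$p\mapsto a^{-1}\int_0^af((1-a)p+t,y)\,dt$$

have derivatives of $L^r$ norm at most $K$ and converge uniformly to $f(\cdot,y)$ as $a\to0$. Composition with $\pi$ multiplies that norm by at most $7^{1-1/r}$.

The other assumptions are preserved, $H$ is unchanged, and $\lambda_{m-3}$ can replace $\lambda_m$. Section 2 therefore gives, with $C$ independent of $\pi$,

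$$\eta\sum_j\|x(p_j)-x(p_{j-1})\|\le\omega_1(x\circ\pi;2\eta)\le C\eta^s.$$

Thus the increments of $x(\cdot)$ over any $N$ nonoverlapping intervals have total norm at most $CN^{1-s}$. In any partition, the $j$-th largest increment is then at most $Cj^{-s}$, and $\sum j^{-sq}<\infty$. ■

We end with a remark on (A1). The extended Robinson theorem, Theorem 2.1 of Dontchev (2003), obtains (2) from a contraction condition alone. Our proof of Theorem 1.1(a) for $n<\infty$ does not use $\nabla_xf$ beyond (A2), so it also covers that setting when $f$ is continuous. In infinite dimensions, the continuity of $\nabla_xf$ cannot be replaced by a contraction condition, however small the constant, even for linear equations.

**Example 3.1** Let $d=r=1$, $0<\theta<1$ and $q\ge1$, and take an integer $N>\theta^{-q}$. Form a tree of intervals with root $P$, in which each interval has $N$ disjoint children in its middle half. Let $\beta_P=1$, and let the other $\beta_R$ be bumps as above, each of variation $2$. Let $X$ be the $\ell^1$ space over this tree, with basis $(\mathbf e_R)$. Writing $R'$ for the parent of $R$, put

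$$h(p,x)=\mathbf e_P+\theta\sum_{R\ne P}\beta_R(p)\,x_{R'}\,\mathbf e_R .$$

The function $h$ is continuous, and it is affine and $\theta$-Lipschitz in $x$. The variation of $h(\cdot,x)$ is at most $2N\theta\|x\|$. Hence $f=x-h$ satisfies (A2) for every $k$, and (A3), on every ball. The solution of $f(p,x)=0$ satisfies (2) and is given by

$$x(p)=\sum_R\theta^{\operatorname{level}R}\beta_R(p)\,\mathbf e_R.$$

It has an increment of norm at least $\theta^i$ within each of the $N^i$ intervals of level $i$. Since $N\theta^q>1$, its $q$-variation is infinite.
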